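# DISTRIBUTION-FREE LOWER BOUNDS FOR ALL EQUIVARIANT DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $f_n$ be any estimate of a density $f$ on $R^d$, based on $n$ independent observations, and suppose only that translating the data translates the estimate. We show that for *all* $f$ and *all* $n$:

(i) $E\int|f_n-f|\ge 1/(n+1)$. On the real line this bound can be attained if and only if $f$ is uniform on an interval.

(ii) If $f_n$ is a density, then $E\int f\log(f/f_n)\ge (d/2)\log(1+1/n)$. This bound can be attained if and only if $f$ is normal.

If the estimate is equivariant under all affine maps and $n\ge d+1$, the two risks are at least $(d+1)/(33(n+1))$ and $\frac14d(d+3)\log(1+1/n)$. The first of these bounds is best possible up to an absolute factor, and the second is asymptotically exact as $n/d\to\infty$. For estimates with no equivariance, the same bounds hold for the supremum of the risk over the translates, or the affine images, of any given $f$. No smoothness, support or moment condition is imposed on $f$.

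*AMS subject classifications.* Primary 62G07; secondary 62C20, 94A17.

*Key words and phrases.* Density estimation, lower bounds, equivariance, total variation, entropy power inequality.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent random vectors with density $f$ on $R^d$. How small can the error of a density estimate be when $f$ is as favorable as possible? Devroye and Penrod (1984) raised this question and answered it asymptotically for the univariate kernel estimate with a fixed kernel that is a bounded even density with compact support. Whatever $f$ and the bandwidth may be, the expected $L_1$ error of that estimate is at least $(0.6076+o(1))n^{-2/5}$. Here we drop the kernel form and ask the same question for arbitrary estimates at a fixed sample size.

An *estimate* is a Borel function $f_n(x)=f_n(x;X_1,\dots,X_n)$ that is integrable in $x$. We use two losses that do not depend on the choice of coordinates: the $L_1$ error and the divergence $D(f\|f_n)=\int f\log(f/f_n)$. For the second loss, and only for that one, $f_n$ is required to be a density.

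The estimate $f_n\equiv f$ must be excluded somehow, and it is enough to deny the statistician prior knowledge of the origin. For an invertible affine map $g$, put $f^g(x)=f(g^{-1}x)/|\det g|$. An estimate is *equivariant* under a group $G$ of such maps if the data $gX_1,\dots,gX_n$ produce $(f_n)^g$ for every $g\in G$. Define

$$R_n(f,G)=\inf_{f_n}\sup_{g\in G}E_g\int|f_n-f^g|,\qquad D_n(f,G)=\inf_{f_n}\sup_{g\in G}E_gD(f^g\|f_n).\tag{1}$$

Here $E_g$ refers to data drawn from $f^g$, and the infima run over all estimates, including those designed with knowledge of $f$. The risk of an equivariant estimate does not depend on $g$. *A lower bound for (1) is therefore a lower bound for the risk of every equivariant estimate at $f$ itself.* We write $\mathcal T$ for the translation group and $\mathcal A$ for the affine group.

The earlier distribution-free bounds that we know concern particular estimates. Devroye and Györfi (1985) improved the constant of Devroye and Penrod, and Devroye (1988) allowed the kernel to vary with $n$. Devroye (1989) obtained the bound $1/\sqrt{528n}$ for all univariate kernel estimates. Bounds for arbitrary estimates, such as those of Boyd and Steele (1978) and Bretagnolle and Huber (1979), concern an unfavorable member of a prescribed class. Parametric theory describes (1) for large $n$ when $f$ is regular or has singularities of a specified type (Ibragimov and Has'minskii, 1981; see also Clarke and Barron, 1990). Closest to our setting is the work of Liang and Barron (2004), who identified the minimax rule under divergence loss for location and scale families and evaluated it in examples, among them the normal. Our problem is to minimize (1) over *all* $f$.

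Let $e_1$ be the first unit vector and $f_t(x)=f(x-te_1)$. Put

$$\rho(t)=\frac12\int|f_t-f|,\qquad a_n(t)=\int\min\Big(\prod_{i=1}^nf(x_i),\ \prod_{i=1}^nf_t(x_i)\Big)\,dx_1\cdots dx_n .$$

The function $\rho$ is continuous, vanishes only at $0$, and tends to $1$ at infinity. Thus $\tau(u)=\max\{t\ge0:\rho(t)\le u\}$ is well defined for $0<u<1$.

**THEOREM 1.** *For all densities $f$ on $R^d$ and all $n\ge1$,*

$$R_n(f,\mathcal T)\ \ge\ \int_0^1a_n(\tau(u))\,du\ \ge\ \frac1{n+1}.\tag{2}$$

*Moreover, for every estimate and every convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$,*

$$\sup_{g\in\mathcal T}E_g\,\Phi\Big(\int|f_n-f^g|\Big)\ \ge\ \int_0^1\Phi(u)\,n(1-u)^{n-1}\,du.\tag{3}$$

*When $d=1$, we have $R_n(f,\mathcal T)=1/(n+1)$ if and only if $f$ is uniform on an interval. In that case one estimate gives equality in* (3) *for all $\Phi$. When $d\ge2$ and $n\ge2$, we still have $\inf_fR_n(f,\mathcal T)=1/(n+1)$.*

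REMARK 1. (*Scope*). The theorem applies at every $f$ to kernel and variable kernel estimates whose kernels and bandwidths are computed in any way from the differences $X_i-X_j$. It also applies to histograms anchored at a data point and to equivariant fits of parametric models and mixtures. The order $1/n$ alone follows from a two-point argument, which gives $R_n\ge\sup_t\rho(t)a_n(t)\ge1/(e(n+1))$. Theorem 1 determines the exact value and, on the line, the extremal density.

REMARK 2. (*The difficulty of a given density*). The middle term of (2) measures how hard $f$ is for all estimates, much as the functional $B^*(f)$ of Devroye and Penrod does for the kernel estimate. For example, let $d=1$ and let $f$ have finite Fisher information $\mathcal I$. Then $\tau(u)\sim2u/\int|f'|$ as $u\downarrow0$. By local asymptotic normality, $a_n(h/\sqrt n)\to P(|Z|>h\sqrt{\mathcal I}/2)$ for $h>0$, where $Z$ is standard normal. Fatou's lemma turns (2) into

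$$\liminf_{n\to\infty}\sqrt n\,R_n(f,\mathcal T)\ge\sqrt{2/(\pi\mathcal I)}\int|f'|,$$

which is the constant of the asymptotic efficiency theory.

Theorem 1 shows that an unknown origin costs no more in high dimension than on the line, if the density is favorable enough. The dimension enters when the whole coordinate system is unknown.

**THEOREM 2.** *Let $n\ge d+1$. For all densities $f$ on $R^d$, all estimates $f_n$ and all $0<u<1$,*

$$\inf_{g\in\mathcal A}P_g\Big(\int|f_n-f^g|\le u\Big)\le e^{3nu-d/8}.\tag{4}$$

*Furthermore,*

$$\frac1{33}\cdot\frac{d+1}{n+1}\ \le\ \inf_fR_n(f,\mathcal A)\ \le\ \frac{d+1}{n+1},\tag{5}$$

*where the upper bound is asserted for $n\ge d+2$.*

REMARK 3. (*Counting parameters*). The affine group has $d(d+1)$ parameters, and a small $L_1$ error for normal densities requires a sample size of order $d^2$ (Devroye, Mehrabian and Reddad, 2020). By (5), the distribution-free requirement is of order $d$ only. The lower bound uses just the maps that add an affine function of $x_2,\dots,x_d$ to $x_1$. It is thus also a bound for linear regression with $d$ coefficients, when errors and covariates have an arbitrary known joint density.

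REMARK 4. (*Sharpness in $L_1$*). The estimates that give the upper bound in (5) and the last assertion of Theorem 1 are nonnegative and have mass less than one. Normalizing them at most doubles their error. We do not determine the best constant in (5), nor the best constant in (2) for $d\ge2$ when $f_n$ must be a density.

For the divergence, the easiest density is the normal, and a quadratic number of parameters has to be paid for at every $f$.

**THEOREM 3.** *For all densities $f$ on $R^d$ and all $n\ge1$,*

$$D_n(f,\mathcal T)\ge\frac d2\log\Big(1+\frac1n\Big),\tag{6}$$

*with equality if and only if $f$ is normal. Furthermore,*

$$\frac{d(d+3)}4\log\Big(1+\frac1n\Big)\ \le\ \inf_fD_n(f,\mathcal A)\ \le\ \frac{d(d+3)}{4(n-d-2)},\tag{7}$$

*the lower bound holding for $n\ge d+1$ and the upper bound for $n\ge d+3$.*

REMARK 5. (*An entropy inequality*). The proof of (6) shows that, when the differential entropies $h$ are finite,

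$$h(X_{n+1}-X_1\mid X_2-X_1,\dots,X_n-X_1)\ \ge\ h(X_1)+\frac d2\log\Big(1+\frac1n\Big).$$

For $n=1$ this is the Shannon–Stam entropy power inequality for $X_2-X_1$ (Stam, 1959). For general $n$ it says that the entropy of $n^{-1/2}\sum X_i$, *given the differences of the observations*, is nonincreasing in $n$. Without the conditioning the entropy is nondecreasing, by the theorem of Artstein, Ball, Barthe and Naor (2004).

REMARK 6. (*Simulation*). Devroye and Penrod regard a simulation from $f_n$ as accurate up to a size of about $2/E\int|f_n-f|$. By (2), no translation equivariant method can raise this number above $2(n+1)$. More generally, let $m$ new points be generated from an equivariant joint density that depends on the data. Apply Theorem 3 to its successive conditional densities. The expected divergence of a true sample of size $m$ from the simulated one is then at least $(d/2)\log(1+m/n)$. In the affine case, with $n\ge d+1$, it is at least $\frac14d(d+3)\log(1+m/n)$.

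REMARK 7. (*Origins of the arguments*). Lemma 1 is a form of the Hunt–Stein argument (see Kiefer, 1957). The overlap inequality in the proof of Theorem 1 is that of the Ziv–Zakai method (Chazan, Zakai and Ziv, 1975), and $\tau$ plays the role of the valley filling of Bellini and Tartara (1974). We combine these with a reflection coupling in order to reach estimates that are not translates of $f$. Theorem 2 rests on Beckner's (1975) inequality, applied on a subspace chosen by two independent samples.

The variance inequality in Lemma 6 is the monotonicity argument for Pitman estimators of Kagan, Yu, Barron and Madiman (2014), which goes back to Hoeffding (1948). We apply it to a sample enlarged by normal variables and integrate by means of the identity of Guo, Shamai and Verdú (2005). Tulino and Verdú (2006) used that identity to prove the unconditional monotonicity in Remark 5; see also Madiman and Barron (2007).

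## 2. Proofs.

We use four solvable subgroups $G$ of $\mathcal A$. Each has a *frame*, by which we mean a Borel map $\kappa$ from samples $\mathbf x=(x_1,\dots,x_n)$ to $G$ with $\kappa(g\mathbf x)=g\kappa(\mathbf x)$. It need only be defined on an invariant set of samples of full measure.

(a) The translations along $e_1$. The frame is given by the first coordinate of $x_1$.

(b) All translations. The frame is the translation by $x_1$.

(c) The *shears* $x\mapsto x+(t\cdot z(x))e_1$, $t\in R^d$, where $z(x)$ is $x$ with its first coordinate replaced by $1$. They form a volume preserving group isomorphic to $R^d$. For $n\ge d$, the frame is the $t$ that solves $x_i\cdot e_1=t\cdot z(x_i)$, $1\le i\le d$.

(d) The *triangular group* of maps $x\mapsto b+\Lambda x$, where $\Lambda$ is lower triangular with positive diagonal. For $n\ge d+1$, the frame has $b=x_1$, and $\Lambda$ is determined by $(x_2-x_1,\dots,x_{d+1}-x_1)=\Lambda Q$ with $Q$ orthogonal.

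**LEMMA 1.** *Let $G$ be one of these groups, and let $\ell\ge0$ be a measurable loss with $\ell(f^g,\varphi^g)=\ell(f,\varphi)$. For every estimate $f_n$, compact $C\subset G$ and $\eta>0$, there is an equivariant estimate $\tilde f_n$ such that*

$$E\big[\ell(f,\tilde f_n)1_{\{\kappa\in C\}}\big]\le(1+\eta)\sup_{g\in G}E_g\ell(f^g,f_n).$$

*If $f_n$ is a density, so is $\tilde f_n$. In particular, when $\ell$ is bounded, the supremum on the right is at least the infimum of $E\ell(f,\tilde f_n)$ over equivariant estimates.*

PROOF. For $\gamma\in G$, put $g=\gamma\kappa(\mathbf x)^{-1}$ and $f_{n,\gamma}(\cdot\,;\mathbf x)=f_n(\cdot\,;g\mathbf x)^{g^{-1}}$. This estimate is equivariant, and its loss at $f$ is $\ell(f^g,f_n(\cdot\,;g\mathbf x))$.

Let $\nu$ be right Haar measure. Since $G$ is amenable, there is a compact $F$ with $\nu(F)>0$ and $\nu(FC^{-1})\le(1+\eta)\nu(F)$ (Emerson and Greenleaf, 1967). In cases (a)–(c), a large cube will do. By Fubini's theorem and right invariance,

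$$\int_FE\big[\ell(f,f_{n,\gamma})1_{\{\kappa\in C\}}\big]\,\nu(d\gamma)\le\int_{FC^{-1}}E_g\ell(f^g,f_n)\,\nu(dg).$$

Hence some $\gamma\in F$ has the required property. For the last assertion, let $C\uparrow G$ and $\eta\downarrow0$. □

The next lemma expresses the fact that, given the shape of a sample, all positions compatible with it are equally likely. Let a Euclidean space $W$ act measurably on a $\sigma$-finite measure space $(\Omega,\mu)$, preserving $\mu$. We write the action additively, and $|\cdot|$ denotes Lebesgue measure on $W$ (unit mass if $W=\{0\}$). For measurable $B\subset\Omega$, put

$$V_B(\omega)=\{t\in W:\omega-t\in B\}.$$

**LEMMA 2.** *Assume that $|V_B|<\infty$ almost everywhere. Then $|V_B|>0$ almost everywhere on $B$. For all measurable $h\ge0$ and $B'\subset\Omega$,*

$$\int_Bh\,d\mu=\int_B\frac1{|V_B(\omega)|}\int_{V_B(\omega)}h(\omega-t)\,dt\,\mu(d\omega),\tag{8}$$

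$$\int_B\frac{|V_{B'}|}{|V_B|}\,d\mu=\mu\big(B'\cap\{|V_B|>0\}\big).\tag{9}$$

PROOF. The function $|V_B|$ is invariant under $W$. If $B_0=B\cap\{|V_B|=0\}$, then $|V_{B_0}|=0$ everywhere. Hence $\int_W\mu(B_0)\,dt=\int|V_{B_0}|\,d\mu=0$, so $\mu(B_0)=0$.

Let $\psi=1/|V_B|$ where $0<|V_B|<\infty$, and $\psi=0$ elsewhere. Replacing $\omega$ by $\omega+t$ gives

$$\iint1_B(\omega)\psi(\omega)\,(1_{B'}h)(\omega-t)\,\mu(d\omega)\,dt=\int_{B'}\psi\,|V_B|\,h\,d\mu .$$

Take $B'=B$ to obtain (8), and $h=1$ to obtain (9). □

We construct the favorable densities before turning to the lower bounds.

**LEMMA 3.** *Let $(G,q)$ be $(\mathcal T,1)$ or $(\mathcal A,d+1)$. If $n\ge q+1$, then $\inf_fR_n(f,G)\le q/(n+1)$.*

PROOF. Choose $b_1,\dots,b_m\in R^d$, $m\ge n$, with algebraically independent coordinates. Let $\varphi_j$ be the uniform density on the ball with center $b_j$ and radius $\delta^j$, and put $f=m^{-1}\sum\varphi_j$. An observation drawn from $\varphi_j$ is said to have label $j$.

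For a sample in general position, let $\sigma(\mathbf x)$ list the coordinates of $x_{q+1},\dots,x_n$ relative to $x_1,\dots,x_q$. These are differences if $G=\mathcal T$ and barycentric coordinates if $G=\mathcal A$. Thus $\sigma$ is invariant under $G$. Different sequences $(j_1,\dots,j_n)$ without repetitions give different rational functions $\sigma(b_{j_1},\dots,b_{j_n})$ of the coordinates of the $b_j$. By algebraic independence, they give different values.

Assign to the sample the sequence of labels whose value is nearest to $\sigma(\mathbf x)$, breaking ties in a fixed order. Select the $q$ observations with the largest assigned labels, and let $J$ be the smallest of these $q$ labels. Let $\hat g\in G$ carry the corresponding centers to the selected observations. The estimate

$$f_n=m^{-1}\sum_{j<J}\varphi_j^{\hat g}$$

is equivariant, and its error never exceeds $2$.

With probability at least $1-n^2/m$, the true labels are distinct. On this event, for $\delta$ small enough, they are assigned correctly and the coefficients of $\hat g$ differ from those of the identity by $O(\delta^J)$. Therefore $\int|\varphi_j^{\hat g}-\varphi_j|=O(\delta)$ for $j<J$, and

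$$\int|f_n-f|\le(m-J+1)/m+O(\delta).$$

Let $\delta\downarrow0$ and then $m\to\infty$. The first term converges in law to the $q$th smallest of $n$ uniform variables on $[0,1]$, whose mean is $q/(n+1)$. □

From now on, $A=\{(x,y):0<y<f(x)\}\subset R^{d+1}$. This set has volume one, and the $x$-part of a uniform point of $A$ has density $f$.

PROOF OF THEOREM 1. By Lemma 1, we may assume that $f_n$ is equivariant under group (a), provided that we work with the truncated loss $L=\min(2,\int|f_n-f|)$.

*The lower bounds.* Generate the data as the $\mathbf x$-part of a uniform point $\omega$ of a set $B$ of volume one. We use two choices:

$$B=\Big\{(\mathbf x,y):0<y<\prod f(x_i)\Big\}\qquad\text{or}\qquad B=A^n .$$

Let $t\in R$ act by adding $te_1$ to every $x_i$, and put $V=V_B(\omega)$. By Fubini's theorem and Lemma 2, $0<|V|<\infty$ almost surely. By (8),

$$E\,\frac{|V\cap(V-t)|}{|V|}=P(\omega-t\in B).\tag{10}$$

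The right side is $a_n(t)$ for the first choice of $B$ and $(1-\rho(t))^n$ for the second.

Suppose that, given $\omega$, each of two random variables $\theta,\theta'$ is uniform on $V$. By (8), both $\omega-\theta$ and $\omega-\theta'$ have the law of $\omega$. Equivariance gives $L(\omega-t)=\min(2,\int|f_n(\cdot\,;\omega)-f_t|)$. By the triangle inequality,

$$L(\omega-\theta)+L(\omega-\theta')\ge2\rho(\theta-\theta').$$

Hence, for convex nondecreasing $\Phi$,

$$E\Phi(L)\ge E\Phi(\rho(\theta-\theta')).\tag{11}$$

The right side does not depend on the estimate.

Let $F$ be the distribution function of the uniform law on $V$. With $\zeta$ uniform on $(0,1)$ and independent of $\omega$, take

$$\theta=F^{-1}(\zeta),\qquad\theta'=F^{-1}(1-\zeta),\qquad\Delta=|\theta-\theta'|.$$

Fix $t>0$. Since $F$ is continuous, there is an $s$ with $F(s)=1-F(s+t)$. Call this common value $\beta$, so that $\beta\le1/2$. If $\zeta<\beta$ or $\zeta>1-\beta$, then $\Delta>t$. Also,

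$$|V\cap(V-t)|\le|V\cap(-\infty,s]|+|(V-t)\cap(s,\infty)|=2\beta|V|.$$

Consequently,

$$P(\Delta>t\mid\omega)\ \ge\ 2\beta\ \ge\ \frac{|V\cap(V-t)|}{|V|}.\tag{12}$$

Now $\Delta>\tau(u)$ implies $\rho(\Delta)>u$. With the first choice of $B$, (10) and (12) yield

$$P(\rho(\Delta)>u)\ge a_n(\tau(u))\ge\big(1-\rho(\tau(u))\big)^n=(1-u)^n .$$

The second inequality holds because a minimum of two products is at least the product of the minima. Together with (11), this proves (2) and (3).

*Attainment.* Let $f$ be uniform on $[0,1]$, and let $f_n$ be uniform on the unit interval centered at the midrange. Its error is $|S-S'|$, where $S=\min X_i$ and $S'=1-\max X_i$. The spacings are uniform on a simplex, so $P(S>S'+u)=(1-u)^n/2$. Thus (3) is an equality for every $\Phi$. Other intervals are handled by scaling. The assertion for $d\ge2$ follows from Lemma 3.

*Uniqueness.* Let $d=1$ and $R_n(f,\mathcal T)=1/(n+1)$, and take $B=A^n$. By (11), $E\rho(\Delta)\le1/(n+1)$. By (10) and (12), $P(\rho(\Delta)>u)\ge(1-u)^n$. Hence $E\rho(\Delta)=1/(n+1)$, and for almost all $u$ both inequalities in (12) are almost surely equalities at $t=\tau(u)$. For such $t$,

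$$|V\setminus(V-t)|=(1-2\beta)|V|=|V\cap(s,s+t]|\le t .$$

This holds along a sequence $t\downarrow0$, so the distributional derivative of $1_V$ has total mass at most $2$. Thus $V$ is almost surely an interval, up to a null set.

Write $\omega=((X_i,Y_i))_{i\le n}$. Then $V=\bigcap V_i$, where the sets $V_i=X_i-\{f>Y_i\}$ are independent and identically distributed. Regard them as points of the separable metric space of sets of finite measure, the distance being the measure of the symmetric difference. If $K$ lies in the support of their law and $\epsilon>0$, then with positive probability all the $V_i$ are within $\epsilon$ of $K$. In that case $V$ is within $n\epsilon$ of $K$. So $K$ is a limit of intervals, and hence an interval.

It follows that $V_1$ is almost surely an interval, of length $l$, say. By (10) with $n=1$,

$$\rho(t)=E\min(1,t/l),\qquad t\ge0,$$

which is concave. Given $\omega$, the variable $\Delta$ is uniform on $(0,|V|)$. We may also couple $\theta$ and $\theta'$ by a cyclic shift through half of $V$, so that $|\theta-\theta'|=|V|/2$. By (11) and Jensen's inequality,

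$$\frac1{n+1}\ge E\rho(|V|/2)\ge E\rho(\Delta)=\frac1{n+1}.$$

Therefore $\rho$ is linear on $[0,|V|]$ almost surely.

Let $l_0>0$ belong to the support of $l$. By the argument above, $|V|$ comes arbitrarily close to $l_0$ with positive probability. So $\rho$ is linear on $[0,l_0]$, which forces $P(l<l_0)=0$. Hence $l$ is constant. For almost all $y>0$, then, the set $\{f>y\}$ is either null or an interval of length $l$. These sets are nested, so $f$ is uniform on an interval. □

Two more lemmas are needed for Theorem 2.

**LEMMA 4.** *Let $c=4/(3\sqrt3)$. For sets $V,V'$ of finite measure in a Euclidean space of dimension $k\ge0$,*

$$\int_V\int_{V'}|(V-t)\cap(V'-t')|\,dt'\,dt\le c^k\,(|V|\,|V'|)^{3/2}.$$

PROOF. The case $k=0$ is trivial. Otherwise, by Fubini's and Plancherel's theorems, the left side equals

$$\int|V\cap(V-s)|\,|V'\cap(V'-s)|\,ds=\int|\hat1_V|^2\,|\hat1_{V'}|^2,$$

where $\hat\varphi(s)=\int e^{-2\pi is\cdot x}\varphi(x)\,dx$. Beckner's (1975) sharp Hausdorff–Young inequality states that $\int|\hat\varphi|^4\le c^k(\int|\varphi|^{4/3})^3$. Apply it after the Cauchy–Schwarz inequality. □

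**LEMMA 5.** *Let $f_n$ be equivariant under the shears* (c). *Then, for all $f$ and $0<u<1$,*

$$p:=P\Big(\int|f_n-f|\le u\Big)\le e^{3nu-d/8}.$$

PROOF. We compare two independent samples. If the estimate is accurate, few points of either sample are missed by the estimate built from the other. Among the shears that fix these few points, those compatible with the first sample must then overlap substantially with those compatible with the second. Lemma 4 will limit the overlap.

Let $\omega=(\omega_1,\dots,\omega_n)$, with $\omega_i=(x_i,y_i)\in R^d\times(0,\infty)$. The shear $t$ acts on the $x_i$ and leaves the $y_i$ fixed. Define

$$\hat A(\omega)=\{(x,y):0<y<f_n(x;\mathbf x)\},\qquad B=\Big\{\omega\in A^n:\int|f_n(\cdot\,;\mathbf x)-f|\le u\Big\}.$$

The set $B$ has volume $p$. For $\omega\in B$, the symmetric difference of $A$ and $\hat A(\omega)$ has volume at most $u$.

Put $V(\omega)=\{t\in R^d:\omega-t\in B\}$, and let $f^t$ be the image of $f$ under the shear $t$. If $t,t'\in V(\omega)$, then $\int|f^{t-t'}-f|\le2u<2$. On the other hand, $|t\cdot z(X_1)|\to\infty$ in probability as $|t|\to\infty$, so that $\int|f^t-f|\to2$. Hence $V(\omega)$ is bounded.

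For an arbitrary pair $(\omega,\omega')$, let

$$N=\{i:\omega_i\notin\hat A(\omega')\},\qquad N'=\{i:\omega'_i\notin\hat A(\omega)\}.$$

For $S,S'\subset\{1,\dots,n\}$, let $W=W_{S,S'}$ be the subspace of $R^d$ orthogonal to all $z(x_i)$, $i\in S$, and all $z(x_i')$, $i\in S'$. Its dimension is at least $d-\#S-\#S'$. Measuring volume in $W$, put

$$v_{S,S'}=|V(\omega)\cap W|,\quad v'_{S,S'}=|V(\omega')\cap W|,\quad w_{S,S'}=|V(\omega)\cap V(\omega')\cap W| .$$

We omit the subscripts when $(S,S')=(N,N')$.

The space $W_{S,S'}$ depends only on coordinates that no shear moves. In applying Lemma 2, we hold these coordinates fixed and integrate over them afterwards. That lemma shows that all the volumes above are positive almost everywhere on $B\times B$. Below, $\mu$ is Lebesgue measure on pairs $(\omega,\omega')$.

*The overlap is large.* Fix $S,S'$, and let $W$ act on both samples simultaneously. The set $\{N=S,N'=S'\}$ is invariant. Apply (9) within this set, to $B\times B$ and $\{\omega'\in B\}$, and sum over $S,S'$. This gives

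$$\int_{B\times B}\frac{v'}w\,d\mu=\mu(\omega'\in B,\ w>0).$$

If $w>0$, some $t\in W_{N,N'}$ satisfies $\omega-t\in A^n$. This shear fixes $\omega_i$ for $i\in N$, so these points lie in $A$. The other $\omega_i$ lie in $\hat A(\omega')$ by the definition of $N$. Thus $\omega\in(A\cup\hat A(\omega'))^n$, and the right side is at most $p(1+u)^n$. By symmetry, and since $\sqrt{vv'}\le(v+v')/2$,

$$\int_{B\times B}\frac{\sqrt{vv'}}w\,d\mu\le p(1+u)^n.\tag{13}$$

*The overlap is small.* Fix $S,S'$ again, but now let $W\times W$ act on the two samples separately. The set

$$\Gamma_{S,S'}=\{N\supset S,\ N'\supset S'\}$$

is invariant under this action. Indeed, for $i\in S$ every shear in $W$ fixes $\omega_i$, so by equivariance it does not affect whether $\omega_i\in\hat A(\omega')$. The same holds for $S'$.

The volumes $v_{S,S'}$ and $v'_{S,S'}$ are also invariant. By (8), we may therefore replace $w_{S,S'}$ in the next integral by its average over $(t,t')\in(V(\omega)\cap W)\times(V(\omega')\cap W)$. By Lemma 4, this average is at most $c^{\dim W}(v_{S,S'}v'_{S,S'})^{1/2}$. Since $c<1$,

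$$\int_{(B\times B)\cap\Gamma_{S,S'}}\frac{w_{S,S'}}{(v_{S,S'}v'_{S,S'})^{1/2}}\,d\mu\le c^{\,d-\#S-\#S'}\,\mu\big((B\times B)\cap\Gamma_{S,S'}\big).$$

The set $\{N=S,N'=S'\}$ is contained in $\Gamma_{S,S'}$. Summing over $S,S'$, and then using symmetry, we get

$$\int_{B\times B}\frac w{\sqrt{vv'}}\,d\mu\le c^d\int_{B\times B}(1+1/c)^{\#N+\#N'}d\mu\le c^d\int_{A^n\times B}(1+1/c)^{2\#N}d\mu .$$

For fixed $\omega'\in B$ and $\omega$ uniform on $A^n$, the count $\#N$ is binomial with success probability at most $u$. As $(1+1/c)^2<5.3$,

$$\int_{B\times B}\frac w{\sqrt{vv'}}\,d\mu\le c^d\,p\,(1+4.3u)^n.\tag{14}$$

The set $B\times B$ has measure $p^2$. By (13), (14) and the Cauchy–Schwarz inequality, $p^4\le p^2c^de^{5.3nu}$. Since $\log(1/c)>1/4$, the lemma follows. □

PROOF OF THEOREM 2. Inequality (4) follows from Lemma 5 and from Lemma 1, applied to the indicator that the error exceeds $u$. Applying Lemma 1 to the truncated $L_1$ loss instead gives

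$$R_n(f,\mathcal A)\ge\int_0^{d/(24n)}\big(1-e^{3nu-d/8}\big)\,du\ge\frac{d-8}{24n}.$$

This implies the lower bound in (5) when $d\ge32$. For $d<32$, that bound follows from (2). The upper bound is Lemma 3. □

We turn to the divergence. Below, $I(\cdot\,;\cdot\mid\cdot)$ denotes conditional mutual information, which may be infinite. Let $H$ be a group of affine maps and $\chi:H\to R^k$ a homomorphism. Suppose that the following statistics are defined on samples in general position.

(A) A statistic $\alpha\in R^k$, depending only on the first $n$ observations, with $\alpha(h\mathbf x)=\alpha(\mathbf x)+\chi(h)$ for $h\in H$.

(B) For $m=n$ and $m=n+1$, an $H$-invariant statistic $O_m$ of the first $m$ observations, from which a point of their $H$-orbit can be recovered by a Borel map. In particular, $O_n$ is a function of $O_{n+1}$.

**LEMMA 6.** *If the conditional law of $\alpha$ given $O_n$ is almost surely absolutely continuous, then*

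$$I(\alpha;O_{n+1}\mid O_n)\ge\frac k2\log\Big(1+\frac1n\Big).$$

PROOF. Let $Z$ be standard normal in $R^k$ and independent of the data. For $\lambda>0$, put

$$r_m(\lambda)=E\big|Z-E(Z\mid O_m,\ \sqrt\lambda\,\alpha-Z)\big|^2\in[0,k].$$

Thus $r_m(\lambda)/\lambda$ is the least mean square error in estimating $\alpha$ from $O_m$ and $\alpha-Z/\sqrt\lambda$. No moment of $\alpha$ is needed for this.

*Step 1.* We show that

$$r_{n+1}((n+1)\lambda)\le r_n(n\lambda).\tag{15}$$

Attach to the observations independent normal vectors $Z_i$ with mean zero and covariance $\lambda^{-1}\mathrm{Id}$. Let $h$ act on a pair by $(x,z)\mapsto(hx,z+\chi(h))$. Call a statistic $T$ of $m$ pairs equivariant if this action adds $\chi(h)$ to it.

Let $\bar Z$ be the mean of $Z_1,\dots,Z_m$. For equivariant $T$, the difference $T-\bar Z$ is invariant. By (A) and (B), it is a function of $O_m$, $\alpha-\bar Z$ and the residuals $Z_i-\bar Z$. The residuals are independent of the data and of $\bar Z$. Hence $E|T|^2$ is minimized, uniquely up to null sets, by

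$$T_m=\bar Z-E(\bar Z\mid O_m,\ \alpha-\bar Z),$$

and we have $ET_m=0$ and $E|T_m|^2=r_m(m\lambda)/(m\lambda)$.

Take $n+1$ pairs, and let $T^{(j)}$ be $T_n$ computed without the $j$th pair. Write its Hoeffding decomposition as $T^{(j)}=\sum_ST^{(j)}_S$, where $S$ runs over the nonempty sets of indices not containing $j$. Components belonging to different sets $S$ are orthogonal. Therefore

$$E\Big|\sum_jT^{(j)}\Big|^2\le\sum_S(n+1-\#S)\sum_{j\notin S}E|T_S^{(j)}|^2\le n(n+1)\,E|T_n|^2.\tag{16}$$

The average of the $T^{(j)}$ is equivariant. So $E|T_{n+1}|^2\le\frac n{n+1}E|T_n|^2$, which is (15).

*Step 2.* We show that

$$r_n(\lambda)\to0\ \text{ as }\lambda\downarrow0,\qquad r_n(\lambda)\to k\ \text{ as }\lambda\to\infty.\tag{17}$$

For the first limit, estimate $Z$ by the projection of $Z-\sqrt\lambda\,\alpha$ on the ball of radius $M$ about the origin. Let $\lambda\downarrow0$ and then $M\to\infty$.

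The second limit is an instance of the "MMSE dimension" of Wu and Verdú (2011), and has a short proof. Put $\Xi_\lambda=(O_n,\alpha-Z/\sqrt\lambda)$. By the hypothesis and the continuity of translation in $L_1$, the law of $(Z,\Xi_\lambda)$ converges in total variation to the product of the laws of $Z$ and $(O_n,\alpha)$. The vector $Z^M=Z1_{\{|Z|\le M\}}$ is bounded and centered, so

$$E|E(Z^M\mid\Xi_\lambda)|^2=E\big[Z^M\cdot E(Z^M\mid\Xi_\lambda)\big]\to0 .$$

Letting $M\to\infty$ gives $k-r_n(\lambda)=E|E(Z\mid\Xi_\lambda)|^2\to0$.

*Step 3.* Let $Y_\lambda$ be $\lambda\alpha$ plus an independent standard Brownian motion at time $\lambda$. The identity of Guo, Shamai and Verdú (2005) states that, for square integrable $\alpha$,

$$I(\alpha;Y_\lambda)=\frac12\int_0^\lambda E|\alpha-E(\alpha\mid Y_s)|^2\,ds .$$

Fix $0<a<b$. Given $(O_m,Y_a)$, the vector $\alpha$ is almost surely square integrable, and $Y_\lambda$ is sufficient for the path up to time $\lambda$. Applying the identity conditionally, we obtain

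$$I(\alpha;Y_b\mid O_m,Y_a)=\frac12\int_a^br_m(\lambda)\,\frac{d\lambda}\lambda<\infty .$$

The process $Y$ is independent of the data given $\alpha$. By the chain rule,

$$\begin{aligned}I(\alpha;O_{n+1}\mid O_n)&\ge I(Y_b;O_{n+1}\mid O_n,Y_a)\\&=I(\alpha;Y_b\mid O_n,Y_a)-I(\alpha;Y_b\mid O_{n+1},Y_a)\\&=\frac12\int_a^b\big(r_n(\lambda)-r_{n+1}(\lambda)\big)\frac{d\lambda}\lambda .\end{aligned}$$

Put $\gamma=n/(n+1)$. By (17), as $a\downarrow0$ and $b\to\infty$,

$$\int_a^b\big(r_n(\lambda)-r_n(\gamma\lambda)\big)\frac{d\lambda}\lambda=\int_{\gamma b}^br_n(\lambda)\frac{d\lambda}\lambda-\int_{\gamma a}^ar_n(\lambda)\frac{d\lambda}\lambda\ \to\ k\log\frac1\gamma .$$

We conclude that

$$I(\alpha;O_{n+1}\mid O_n)\ge\frac k2\log\Big(1+\frac1n\Big)+\frac12\int_0^\infty\big(r_n(\gamma\lambda)-r_{n+1}(\lambda)\big)\frac{d\lambda}\lambda,\tag{18}$$

and the integrand is nonnegative by (15). □

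PROOF OF THEOREM 3. Let $G$ be group (b) or (d), with frame $\kappa$. Put $U_i=\kappa^{-1}X_i$ for $i\le n+1$, and $U^m=(U_1,\dots,U_m)$.

*Reduction to information.* We first show that

$$D_n(f,G)\ge I(\kappa;U_{n+1}\mid U^n).\tag{19}$$

Given $(\kappa,U^n)$, the vector $U_{n+1}$ has density $f^{\kappa^{-1}}$. Let $q$ be its density given $U^n$ alone, so that the right side of (19) is $ED(f^{\kappa^{-1}}\|q)$. For compact $C\subset G$, let $\pi_C=P(\kappa\in C\mid U^n)$, and let $q_C$ be the density of $U_{n+1}$ given $U^n$ and $\kappa\in C$. Then $q_C\le q/\pi_C$.

An equivariant estimate has loss $D(f^{\kappa^{-1}}\|\tilde f_n(\cdot\,;U^n))$. An average of divergences is minimized in its second argument by the corresponding mixture. Hence

$$\begin{aligned}E\big[D(f\|\tilde f_n)1_{\{\kappa\in C\}}\big]&\ge E\big[D(f^{\kappa^{-1}}\|q_C)1_{\{\kappa\in C\}}\big]\\&\ge E\big[D(f^{\kappa^{-1}}\|q)1_{\{\kappa\in C\}}\big]+E[\pi_C\log\pi_C].\end{aligned}$$

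As $C\uparrow G$, the last line tends to the right side of (19), by monotone and bounded convergence. Lemma 1 now gives (19).

*Translations.* Apply Lemma 6 with $H=\mathcal T$, $\alpha=X_1$ and $O_m=U^m$. Its hypothesis holds because $(X_1,U_2,\dots,U_n)$ has a density. Together with (19), this proves (6).

*Affine maps.* Represent the map $x\mapsto b+\Lambda x$ in the triangular group by the lower triangular matrix $\left(\begin{smallmatrix}1&0\\b&\Lambda\end{smallmatrix}\right)$ of order $d+1$. Let $H_0=G$. For $1\le j\le d+1$, let $H_j$ consist of the matrices with unit diagonal whose first $j-1$ subdiagonals vanish.

Let $\chi_0:H_0\to R^d$ give the logarithms of the diagonal entries of $\Lambda$. For $1\le j\le d$, let $\chi_j:H_j\to R^{d+1-j}$ give the $j$th subdiagonal. Each $\chi_j$ is a homomorphism with kernel $H_{j+1}$. Let $s_0(a)$ be the diagonal element of $G$ with $\chi_0=a$. For $j\ge1$, let $s_j(a)$ be the identity matrix with $a$ placed on its $j$th subdiagonal. The frame factors uniquely as

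$$\kappa=s_d(\alpha_d)\cdots s_1(\alpha_1)\,s_0(\alpha_0),$$

and $(\alpha_0,\dots,\alpha_d)$ is a smooth system of coordinates on $G$.

Apply $h\in H_j$ to the data. This leaves $U^m$ and $\alpha_0,\dots,\alpha_{j-1}$ unchanged and adds $\chi_j(h)$ to $\alpha_j$. Also, $s_{j-1}(\alpha_{j-1})\cdots s_0(\alpha_0)U^m$ lies in the $H_j$-orbit of the data. So (A) and (B) hold with

$$H=H_j,\qquad\alpha=\alpha_j,\qquad O_m=(\alpha_0,\dots,\alpha_{j-1},U^m).$$

The map $\mathbf x\mapsto(\kappa,Q,U_{d+2},\dots,U_n)$ is a diffeomorphism from an open set of full measure onto $G\times O(d)\times R^{d(n-d-1)}$. Here $U_1=0$, and $U_2,\dots,U_{d+1}$ are the columns of $Q$. It follows that $(\alpha_0,\dots,\alpha_d)$ has a conditional density given $U^n$, so Lemma 6 applies for each $j$. By the chain rule,

$$I(\kappa;U_{n+1}\mid U^n)=\sum_{j=0}^dI(\alpha_j;U_{n+1}\mid\alpha_0,\dots,\alpha_{j-1},U^n)\ge\frac12\Big(d+\frac{d(d+1)}2\Big)\log\Big(1+\frac1n\Big).$$

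Since $G\subset\mathcal A$, this and (19) prove the lower bound in (7).

*Normal densities.* If $f$ is normal with covariance $\Sigma$, the estimate $\mathcal N(\bar X,(1+1/n)\Sigma)$ has risk $(d/2)\log(1+1/n)$. So (6) is then an equality.

For (7), let $S=\sum(X_i-\bar X)(X_i-\bar X)^{\top}$, and use the affine equivariant estimate

$$\mathcal N\Big(\bar X,\ \frac{1+1/n}{n-d-2}\,S\Big).$$

We may take $f$ standard normal. Then $S$ is independent of $\bar X$, $ES^{-1}=\mathrm{Id}/(n-d-2)$, and $\det S$ is a product of chi-square variables with $n-1,\dots,n-d$ degrees of freedom. The logarithm of a chi-square variable with $m$ degrees of freedom has mean at most $\log m-1/m$. The risk is therefore at most

$$\frac d2\log\Big(1+\frac1n\Big)+\frac12\sum_{j=1}^d\Big(\log\frac{n-j}{n-d-2}-\frac1{n-j}\Big)\le\frac12\sum_{j=1}^d\frac{d+2-j}{n-d-2}=\frac{d(d+3)}{4(n-d-2)} .$$

*Uniqueness.* Suppose that (6) is an equality, and put $m=n+1\ge2$. By (18) and (19), equality holds in (15) for some $\lambda$. Then $T_m$ is the average of the $T^{(j)}$, and all components with $\#S\ge2$ in (16) vanish. So $T_m$ is almost surely a sum of functions of the individual pairs $(X_i,Z_i)$.

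Let $\psi$ be the conditional density of $X_1-\bar Z$ given $U^m$. It is smooth and positive, and differentiating the normal convolution gives

$$T_m=\bar Z-(m\lambda)^{-1}\nabla\log\psi(X_1-\bar Z).$$

For almost every value of the data, this smooth function of $\bar Z$ is additive in $Z_1,\dots,Z_m$. Its mixed derivatives in $Z_1$ and $Z_2$ thus vanish, so it is affine. Hence $\psi$ is normal. Dividing characteristic functions, we see that the law of $X_1$ given $U^m$ is normal too, and it is nondegenerate because it has a density.

That density is proportional to $x\mapsto\prod_{i=1}^mf(x+U_i)$. Therefore $f>0$ almost everywhere. Consequently, for Lebesgue almost all $(y_1,\dots,y_m)$, the function $\sum_i\log f(x+y_i)$ agrees for almost all $x$ with a quadratic polynomial.

Choose $y_0,\dots,y_m$ so that this holds for every $m$ of them. Let $P_j$ be the polynomial obtained when $y_j$ is omitted. Then, almost everywhere,

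$$\log f(x+y_0)=\frac1m\sum_{j=0}^mP_j(x)-P_0(x).$$

So $\log f$ is quadratic, and $f$ is normal. □
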